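# Testing Against Independence with an Eavesdropper and Uncoordinated Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that reports to a decision center in the presence of an eavesdropper can turn a permitted false-alarm probability $\epsilon$ into secrecy, by staying silent with probability $\epsilon$. We ask how much of this gain remains when there are $K$ sensors and no shared coin. We determine the rate-exponent-equivocation region, for every $\epsilon$, for two classes of finite-alphabet memoryless sources. In the first, the sensors are independent and the region is single-letter. In the second, they monitor separate components and are correlated through a background known to the decision center and the eavesdropper.

We evaluate the region for identical sensors on separate components, each with a leakage budget under the null hypothesis. A shared coin would multiply this budget by $1/(1-\epsilon)$. For independent sensors the factor is at most $\max\{1+\frac{\epsilon}{K(1-\epsilon)},\frac1{K(1-\epsilon^{1/K})}\}$, with equality for erasure observations and small budgets. We also find the exponent per sensor as $K\to\infty$ at a fixed budget. The gain vanishes for independent sensors, but survives arbitrarily weak correlation whenever the leakage constraint is active.

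## I. Introduction

In a monitoring system, sensors send compressed measurements to a decision center, which chooses between a normal situation $\mathcal H_0$ and an alert situation $\mathcal H_1$. A false alarm is a type-I error and a missed alert is a type-II error. One seeks the fastest exponential decay of the type-II error probability when the type-I error probability may not exceed $\epsilon$. For one sensor and testing against independence, Ahlswede and Csiszár [1] found this exponent, which does not depend on $\epsilon$.

Equivocation constraints were added in [3]–[5]. Faour, Hamad, Sarkiss and Wigger [2] determined the region for one sensor, an eavesdropper and every $\epsilon$. Their sensor tosses a coin and stays silent with probability $\epsilon$, which multiplies its leakage by $1-\epsilon$. The same factor appears under expected-rate constraints, for one sensor [6] and for two sensors when the second hears the first [7]. In these works one terminal decides on silence for the whole network. Separate sensors were studied in [8], [9] under maximum-rate constraints, where silence saves nothing.

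We ask who should toss the coin when the sensors can neither hear each other nor share randomness. If each follows the rule of [2], their silences rarely coincide and the false alarms accumulate. On the other hand, a sensor that occasionally says more than usual can make up for the silence of the others.

For two classes of sources, Theorem 1 shows that it is optimal for each sensor to draw a random *mode* locally and then use a standard code for that mode. The coin of [2] is thus replaced by a distribution that the sensors can simulate non-interactively, in the sense of [10]. For identical sensors on separate components, the optimization over modes leads to two classical questions in probability:

- For independent sensors it is the problem of Samuels [11] and Feige [12], recently solved by Ling [13]. This gives a closed-form bound with a threshold at $\epsilon=1/e$, which is tight when the single-sensor tradeoff is affine (Theorem 2).
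- For many correlated sensors it is a tail problem for the noise operator (Theorem 3), which at small leakage becomes Talagrand's convolution problem [14].

The converse in [2] conditions on the event that the decision center accepts, in the spirit of [15]. No single sensor knows this event, so conditioning on it loses the constraint that interests us. Our main step, Lemma 1, shows that the evidence available to the decision center is essentially bounded by a function of *locally computed* modes, whose number does not grow with the blocklength. One part of its proof is a variance bound for information densities, an idea used for channel codes in [16].

*Notation:* Alphabets are finite and logarithms are binary. The index $k$ refers to sensors and $i$ to time. We write $\mathbf X=(X_1,\dots,X_K)$ and $X_A=(X_k)_{k\in A}$, and $S^{n\setminus i}$ for $S^n$ without $S_i$. Entropy under $\mathcal H_j$ is $H_j$, and quantities without subscript refer to $\mathcal H_0$. Conditioning on $W=w$ is abbreviated by $w$. Source letters of probability zero are removed from the sensors' alphabets.

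## II. Problem Setup and Main Results

Sensor $k\in\{1,\dots,K\}$ observes $X_k^n$, the decision center Bob observes $(Y^n,S^n)$, and the eavesdropper Eve observes $(Z^n,S^n)$. The observations are i.i.d. over time, with pmf

$$\text{under }\mathcal H_0:\quad P_S\Big(\prod_k P_{X_k|S}\Big)P_{Y|\mathbf XS}\,P_{Z|\mathbf XYS},\tag{1}$$

$$\text{under }\mathcal H_1:\quad P_S\Big(\prod_k P_{X_k|S}\Big)P_{Y|S}\,P_{Z|\mathbf XYS}.\tag{2}$$

Here $P_{Y|S}$ is computed from (1). We consider two classes.

- **Class I (independent sensors).** The background $S$ is constant. The channels to $Y$ and $Z$ are arbitrary.
- **Class II (separate components).** The background is arbitrary, $Y=(Y_1,\dots,Y_K)$, $Z=(Z_1,\dots,Z_K)$, and
$$P_{Y|\mathbf XS}=\prod_kP_{Y_k|X_kS},\qquad P_{Z|\mathbf XYS}=\prod_kP_{Z_k|X_kY_kS}.$$

Sensor $k$ computes a message $M_k\in\mathcal M_k$ from $X_k^n$ and private randomness. Bob computes his guess $\hat{\mathcal H}$ from $(\mathbf M,Y^n,S^n)$. His error probabilities are $\alpha_n=\mathbb P(\hat{\mathcal H}=\mathcal H_1|\mathcal H_0)$ and $\beta_n=\mathbb P(\hat{\mathcal H}=\mathcal H_0|\mathcal H_1)$. We allow a separate secrecy requirement for each nonempty set $A$ of links that Eve may tap.

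**Definition 1.** A tuple $(\epsilon,\{R_k\},\theta,\{\Delta_{j,A}\})$ is *achievable* if some sequence of encoders and decision rules satisfies, for all $k$, $A$ and $j\in\{0,1\}$,

$$\limsup_n\alpha_n\le\epsilon,\qquad \limsup_n\tfrac1n\log|\mathcal M_k|\le R_k,\qquad \liminf_n-\tfrac1n\log\beta_n\ge\theta,$$

$$\liminf_n\tfrac1nH_j(X_A^n|M_A,Z^n,S^n)\ge\Delta_{j,A}.$$

**Definition 2.** A finitely valued vector $W=(W_1,\dots,W_K)$ is *local* if, for some $m$ and some conditional pmfs $P_{W_k|X_k^m}$,

$$P_W(w)=\sum_{\mathbf x^m}P_{\mathbf X}^{\otimes m}(\mathbf x^m)\prod_kP_{W_k|X_k^m}(w_k|x_k^m).\tag{3}$$

A *strategy* consists of a local vector of modes $W$, a time-sharing variable $T$, and test channels $P_{U_k|X_kTW_k}$. Its joint pmf under $\mathcal H_0$ or $\mathcal H_1$ is $P_WP_T\prod_kP_{U_k|X_kTW_k}$ times (1) or (2).

**Theorem 1.** *For sources in Class I or II and $\epsilon\in(0,1)$, a tuple is achievable if and only if it is a limit of tuples that each satisfy, for some strategy,*

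$$R_k\ge I(U_k;X_k|S,T,w_k)\quad\text{for all }k,w_k,\tag{4}$$

$$P_W\{w:\ I(\mathbf U;Y|S,T,w)\ge\theta\}\ge1-\epsilon,\tag{5}$$

$$\Delta_{j,A}\le H_j(X_A|U_A,Z,S,T,W)\quad\text{for all }j,A.\tag{6}$$

*In Class I no limit is needed, $P_W$ ranges over product pmfs, and all auxiliary alphabets can be bounded in terms of $K$ and the $|\mathcal X_k|$.*

In Class II, the number $m$ in (3) is not bounded. Conditional independence gives, in this class,

$$\begin{aligned}I(\mathbf U;Y|S,T,w)&=\sum_kI(U_k;Y_k|S,T,w_k),\\ H_j(X_A|U_A,Z,S,T,W)&=\sum_{k\in A}H_j(X_k|U_k,Z_k,S,T,W_k).\end{aligned}\tag{7}$$

**Remark 1.** Let $K=1$ and $S$ be constant. Merge the modes counted in (5) into one, by absorbing $(T,W)$ into $U$, and make the other modes silent. This gives the region of [2].

**Example 1.** Let the $X_k$ be independent uniform bits, $Y=X_1\oplus\dots\oplus X_K$, and $S,Z$ constant. Take $R_k=1$ and impose only $\Delta_{0,\{k\}}=1-L$ for each $k$. The largest exponent is

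$$\min\{1,\ L(1-\epsilon)^{-1/K}\}.$$

Indeed, $I(\mathbf U;Y|T,w)\le\min_kI(U_k;X_k|T,w_k)$, so (5), (6) and Markov's inequality give $(L/\theta)^K\ge1-\epsilon$. The bound is met if each sensor, with probability $(1-\epsilon)^{1/K}$, reveals its first $n\theta$ bits.

Now consider *identical sensors*: a source in Class II whose channels $P_{X_k|S}$, $P_{Y_k|X_kS}$ and $P_{Z_k|X_kY_kS}$ do not depend on $k$. Take $R_k=R>0$ and impose only $\Delta_{0,\{k\}}=H(X_k|Z_k,S)-L$ for each $k$, where $L>0$ is the leakage budget. Let $\theta_K$ be the largest achievable exponent for a given $\epsilon\in(0,1)$. Define

$$\vartheta(\ell)=\max_{P_{U|X_1}}\{I(U;Y_1|S):\ I(U;X_1|S)\le R,\ I(U;X_1|Z_1,S)\le\ell\}.$$

This function is nonnegative, nondecreasing and concave. It equals a constant $\vartheta_\infty$ for $\ell\ge\ell_\infty:=\log|\mathcal X_1|$. Without randomizing, the sensors achieve $K\vartheta(L)$. With a shared coin they would achieve $K\vartheta(L/(1-\epsilon))$.

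**Theorem 2.** *Consider identical sensors with $X_1$ independent of $S$, and let*

$$\kappa_K=\max\Big\{1+\frac{\epsilon}{K(1-\epsilon)},\ \frac1{K(1-\epsilon^{1/K})}\Big\}.\tag{8}$$

*Then $\theta_K\le K\vartheta(\kappa_KL)$, with equality if $\vartheta$ is affine on $[0,K\kappa_KL]$. If $\epsilon\le1/e$, the first term attains the maximum in (8), and equality only requires $\vartheta$ to be affine on $[0,L/(1-\epsilon)]$.*

**Example 2.** Let $Y_k$ and $Z_k$ be erased versions of $X_k$, with erasure probabilities $p_B<1$ and $p_E>0$. Then

$$\vartheta(\ell)=\frac{1-p_B}{p_E}\min\{\ell,\ell_0\},\qquad \ell_0=p_E\min\{R,H(X_1|S)\}.$$

For independent sensors, $\epsilon\le1/e$ and $L\le(1-\epsilon)\ell_0$,

$$\theta_K=\frac{1-p_B}{p_E}\,L\Big(K+\frac{\epsilon}{1-\epsilon}\Big).$$

The whole network gains exactly as much as a single sensor would. It is optimal for one sensor to toss the coin of [2] and for the others never to be silent.

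For $\epsilon>1/e$ and large $K$, the second term in (8) is the larger one, and it tends to $1/\ln(1/\epsilon)>1$. If $K\kappa_KL\le\ell_0$, it is then optimal for every sensor to be silent most of the time and occasionally to supply the entire exponent alone.

For a function $f$ on $\mathcal X_1^m$, let $\mathsf Nf=\mathbb E[f(X_1^m)|S^m]$. With suprema also over $m$ and $f\ge0$, define

$$\Theta(\epsilon)=\sup\{\tau:\ \mathbb Ef\le L,\ \ \mathbb P[\mathsf N(\vartheta\circ f)\ge\tau]\ge1-\epsilon\},$$

$$\lambda(\epsilon)=\sup\{u:\ \mathbb Ef\le1,\ \ \mathbb P[\mathsf Nf\ge u]\ge1-\epsilon\}.$$

**Theorem 3.** *For identical sensors and fixed $R,L,\epsilon$, we have $\lim_{K\to\infty}\theta_K/K=\Theta(\epsilon)$. Moreover:*

1. *If $X_1$ is independent of $S$, then $\Theta(\epsilon)=\vartheta(L)$.*
2. *If it is not, and $\vartheta(L)<\vartheta_\infty$, then $\Theta(\epsilon)>\vartheta(L)$.*
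3. *Always $\Theta(\epsilon)\le\vartheta(\lambda(\epsilon)L)$. If $\vartheta(\ell)=c\ell$ near $0$ with $c>0$, then $\Theta(\epsilon)/\vartheta(L)\to\lambda(\epsilon)$ as $L\to0$.*

**Remark 2.** Markov's inequality gives $\lambda(\epsilon)\le1/(1-\epsilon)$, the factor of a shared coin. Talagrand's convolution problem asks by how much this can be improved. Let $S$ be a uniform bit, observed through binary symmetric channels with crossover probability in $(0,1/2)$. By [14], $\mathbb P[\mathsf Nf\ge u]\le C/(u\sqrt{\log u})$ for $u>1$, $f\ge0$ and $\mathbb Ef=1$, where $C$ depends only on the crossover probability. Hence $(1-\epsilon)\lambda(\epsilon)\to0$ as $\epsilon\to1$, and correlation does not replace a shared coin.

## III. Optimal Coding Scheme

The scheme works for all sources of the form (1)–(2). Within each mode it quantizes and bins, as in [8]. Fix $\mu>0$ and a strategy satisfying (4)–(6). Reserve the first $m$ samples. Split the rest into one sub-block of length $n_t=\lfloor(n-m)P_T(t)\rfloor$ for each $t$, and ignore the leftover samples.

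**Codebook generation:** Independently for each $(k,t,w_k)$, draw $\lceil2^{n_t(I(U_k;X_k|t,w_k)+\mu)}\rceil$ codewords i.i.d. according to $P_{U_k|t,w_k}$. Assign them uniformly at random to $\lceil2^{n_t(I(U_k;X_k|S,t,w_k)+2\mu)}\rceil$ bins.

**Sensor $k$:** It draws $W_k$ from the reserved samples according to (3). On each sub-block it selects a codeword from the codebook of mode $W_k$, using the likelihood encoder. It sends $W_k$ and the bin indices. By (4), its rate is at most $R_k+2\mu+o(1)$.

**Decoder Bob:** From the bin indices and $S^n$ he forms Wyner–Ziv estimates $\hat{\mathbf U}$ of the codewords. He declares $\mathcal H_0$ if

$$\Gamma:=\prod_i\frac{P_{Y|\mathbf USTW}(Y_i|\hat{\mathbf U}_i,S_i,t_i,W)}{P_{Y|S}(Y_i|S_i)}\ge2^{n(\theta-\mu)}.$$

The product runs over the coded positions, and $t_i$ is the sub-block of position $i$. Conditional pmfs given null events are chosen arbitrarily.

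**Analysis:** We use two standard properties of this Wyner–Ziv code, averaged over the codebook [17]. The source sub-block and the selected codeword are within $o(1)$ in total variation of an i.i.d. pair, and the codeword is decoded correctly with probability $1-o(1)$.

The sensors' codebooks are independent, and $(\mathbf X^n,S^n)$ has the same law under both hypotheses. We can therefore fix codebooks with the following property. For each $w$ and each hypothesis, with probability $1-o(1)$, the sources and $\hat{\mathbf U}$ are jointly typical on every sub-block $t$ for the strategy's pmf given $(t,w)$.

Under $\mathcal H_0$ and given $w$, it follows that $\frac1n\log\Gamma\to I(\mathbf U;Y|S,T,w)$ in probability. So (5) gives $\limsup\alpha_n\le\epsilon$. Under $\mathcal H_1$, the law of $Y^n$ given $(\mathbf M,S^n)$ is $P_{Y|S}^{\otimes n}$. Hence $\Gamma$ has mean at most one, and $\beta_n\le2^{-n(\theta-\mu)}$.

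For the equivocation, let a tilde denote restriction to the coded positions. Under either hypothesis,

$$\begin{aligned}I(M_A;\tilde X_A|\tilde Z,\tilde S,w)&=I(M_A;\tilde X_A|\tilde S,w)-I(M_A;\tilde Z|\tilde S,w)\\ &\le n\sum_{k\in A}I(U_k;X_k|S,T,w_k)-nI(U_A;Z|S,T,w)+2nK\mu+o(n)\\ &=nI(U_A;X_A|Z,S,T,w)+2nK\mu+o(n).\end{aligned}$$

The inequality counts bins, and uses that $(M_A,\tilde S)$ determines $\hat U_A$, which is jointly typical with $(\tilde Z,\tilde S)$ with probability $1-o(1)$. The last line uses the conditional independence of the sensors given $S$. Finally,

$$H_j(X_A^n|M_A,Z^n,S^n)\ge H_j(\tilde X_A|M_A,\tilde Z,\tilde S,W),$$

so the right-hand side of (6) is attained within $2K\mu$. The set of achievable tuples is closed, by a diagonal argument. This proves achievability in Theorem 1.

## IV. Converse Proof to Theorem 1

Fix $\delta>0$ and a sequence of codes as in Definition 1. We measure Bob's evidence by

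$$\text{Class I:}\quad G=\frac1n\sum_{i=1}^n\log\frac{P(Y_i|\mathbf M,\mathbf X^{i-1})}{P_Y(Y_i)},$$

$$\text{Class II:}\quad G=\sum_kG_k,\qquad G_k=\frac1n\log\frac{P(Y_k^n|M_k,S^n)}{P(Y_k^n|S^n)},$$

where $P$ denotes the pmfs induced by the code under $\mathcal H_0$. In both classes,

$$\mathbb E\big[2^{-nG}\mathbb 1\{\hat{\mathcal H}=\mathcal H_0\}\big]\le\beta_n.\tag{9}$$

In Class II this holds because $2^{nG}$ is the likelihood ratio of Bob's observations. In Class I, $P(y_i|\mathbf m,\mathbf x^{i-1},y^{i-1})=P(y_i|\mathbf m,\mathbf x^{i-1})$, so on the support of $P$,

$$P(\mathbf m,\mathbf x^n,y^n)\,2^{-nG}=P(\mathbf m)P_Y^{\otimes n}(y^n)\prod_iP(\mathbf x_i|\mathbf m,\mathbf x^{i-1},y^i).$$

Summing over $\mathbf x_n,\dots,\mathbf x_1$, in this order, leaves at most $P(\mathbf m)P_Y^{\otimes n}(y^n)$. This is the law of Bob's observations under $\mathcal H_1$, which proves (9).

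By (9), $\mathbb P[\hat{\mathcal H}=\mathcal H_0,\ G\le\theta-\delta]\le2^{n(\theta-\delta)}\beta_n\to0$. Thus

$$\mathbb P[G>\theta-\delta]\ge1-\epsilon-o(1).\tag{10}$$

**Lemma 1.** *There is an $N$, not depending on $n$, such that for all large $n$ there exist modes $W_k\in\{1,\dots,N\}$, each a function of $(X_k^n,M_k)$ only, with*

$$\mathbb E|G-\bar G(W)|\le\delta^2.$$

*Here $\bar G(w)=\mathbb E[G|w]$ in Class I and $\bar G(w)=\sum_k\mathbb E[G_k|w_k]$ in Class II.*

*Proof:* See Appendix A. ∎

The vector $W$ is local, with $m=n$, and has the same law under both hypotheses. Pass to a subsequence along which every $P_{W_k}$ converges. Call $w_k$ *live* if its limiting probability is positive, and call $w$ live if all its entries are. Then $W$ is live with probability $1-o(1)$.

**The strategy:** Keep the law of $W$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of all else, and set

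$$U_{k,i}=(M_k,X_k^{i-1},S^{n\setminus i}).$$

For live $w_k$, define $P_{U_k|X_kTW_k}(\cdot|x,i,w_k)$ as the law of $U_{k,i}$ given $X_{k,i}=x$ and $W_k=w_k$. This law is the same under both hypotheses. For other $w_k$, let $U_k$ be constant. Below, variables with a time index belong to the code, and those without belong to the strategy.

For live $w_k$,

$$\sum_iD(P_{X_{k,i}|w_k}\|P_{X_k})\le D(P_{X_k^n|w_k}\|P_{X_k}^{\otimes n})\le-\log P_{W_k}(w_k)=O(1).\tag{11}$$

We claim that, for live modes and under either hypothesis, the following laws are within $o(1)$ in total variation of their counterparts under the strategy:

- in Class I, the law of $(T,\mathbf U_T,\mathbf X_T,Y_T,Z_T)$ given $w$;
- in Class II, the law of $(T,U_{k,T},X_{k,T},Y_{k,T},Z_{k,T},S_T)$ given $w_k$.

In Class I, the pairs $(X_k^n,M_k)$ remain independent given $w$, and the channel from $\mathbf X^n$ to $(Y^n,Z^n)$ is unchanged. In Class II, given $(X_k^n,M_k)$, the sequence $(Y_k^n,Z_k^n,S^n)$ is the output of the original memoryless channel with input $X_k^n$. In each case, therefore, the two laws differ only in that $P_{X_{k,i}|w_k}$ replaces $P_{X_k}$. The claim follows from (11) and Pinsker's inequality.

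The conditional entropy of a variable on a fixed alphabet is uniformly continuous in total variation, whatever the size of the conditioning alphabet [18]. We may thus replace time-$T$ variables by strategy variables at a cost $o(1)$.

**Rate:** Let $w_k$ be live. Since $P(x_k^n,s^n|w_k)\le P_{X_kS}^{\otimes n}(x_k^n,s^n)/P_{W_k}(w_k)$,

$$H(X_k^n,S^n|w_k)\ge n\,\mathbb E[-\log P_{X_kS}(X_{k,T},S_T)|w_k]-O(1)=nH(X_k,S)-o(n).$$

Also $H(S^n|w_k)\le nH(S_T|w_k)=nH(S)+o(n)$. By the chain rule,

$$\begin{aligned}\tfrac1n\log|\mathcal M_k|&\ge\tfrac1nI(M_k;X_k^n|S^n,w_k)\\ &\ge H(X_k|S)-H(X_{k,T}|U_{k,T},S_T,T,w_k)-o(1)\\ &=I(U_k;X_k|S,T,w_k)-o(1).\end{aligned}\tag{12}$$

**Type-II error exponent:** Let $w$ be live. In Class I, $P(\cdot|\mathbf M,\mathbf X^{i-1})$ is a pmf determined by $\mathbf U_i$. Since cross-entropy is at least entropy,

$$\bar G(w)\le-H(Y_T|\mathbf U_T,T,w)+\mathbb E[-\log P_Y(Y_T)|w]=I(\mathbf U;Y|T,w)+o(1).$$

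In Class II, the same inequality gives

$$\mathbb E[G_k|w_k]\le-\tfrac1nH(Y_k^n|M_k,S^n,w_k)+H(Y_k|S)+o(1).$$

Given $(X_k^{i-1},S^{i-1})$, the past $Y_k^{i-1}$ is independent of $(X_k^n,M_k,S^n,Y_{k,i})$. Hence

$$H(Y_k^n|M_k,S^n,w_k)\ge\sum_iH(Y_{k,i}|M_k,S^n,X_k^{i-1},w_k)=nH(Y_{k,T}|U_{k,T},S_T,T,w_k).$$

With (7), we obtain in both classes

$$\bar G(w)\le I(\mathbf U;Y|S,T,w)+o(1).\tag{13}$$

**Equivocations:** In Class I,

$$\begin{aligned}\tfrac1nH_j(X_A^n|M_A,Z^n,S^n)&\le\tfrac1nH_j(X_A^n|M_A,Z^n,S^n,W)+\tfrac Kn\log N\\ &\le H_j(X_{A,T}|U_{A,T},Z_T,S_T,T,W)+o(1)\\ &=H_j(X_A|U_A,Z,S,T,W)+o(1).\end{aligned}\tag{14}$$

In Class II, the left-hand side equals $\frac1n\sum_{k\in A}H_j(X_k^n|M_k,Z_k^n,S^n)$. Apply the same three steps to each summand, conditioning on $W_k$ only. By (7), the final bound in (14) holds again.

**Concluding the proof:** By (10), Lemma 1 and Markov's inequality,

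$$\mathbb P[\bar G(W)\ge\theta-2\delta]\ge1-\epsilon-\delta-o(1).$$

Together with (12)–(14), this shows that for large $n$ the strategy satisfies (4)–(6) for the tuple

$$(\epsilon+2\delta,\ \{R_k+\delta\},\ \theta-3\delta,\ \{\Delta_{j,A}-\delta\}).$$

Letting $\delta\to0$ proves the converse. The additional statements for Class I are proved in Appendix B. ∎

## V. Proofs of Theorems 2 and 3

For identical sensors, a mode can be identified with its leakage.

**Lemma 2.** *For identical sensors, $\theta\ge0$ is achievable if and only if, for every $\delta>0$, some nonnegative local vector $(\Lambda_1,\dots,\Lambda_K)$ satisfies*

$$\mathbb E\Lambda_k\le L\ \text{ for all }k,\qquad\mathbb P\Big[\sum_k\vartheta(\Lambda_k)\ge\theta-\delta\Big]\ge1-\epsilon-\delta.\tag{15}$$

*Proof:* Given (15), take $W_k=\Lambda_k$, use a maximizer for $\vartheta(\ell)$ in mode $\ell$, and apply Theorem 1 and (7).

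Conversely, let $\eta>0$. Theorem 1 gives a strategy with rates $(1+\eta)R$, average leakages at most $(1+\eta)L$, exponent $\theta-\eta$ and threshold $\epsilon+\eta$. On $W_k=w_k$, set

$$\Lambda_k=I(U_k;X_k|Z_k,S,T,w_k)/(1+\eta).$$

Erasing $(U_k,T)$ with probability $\eta/(1+\eta)$ divides all three informations in the definition of $\vartheta$ by $1+\eta$. Thus $I(U_k;Y_k|S,T,w_k)\le(1+\eta)\vartheta(\Lambda_k)$. For small $\eta$, (15) follows from (5) and (7). ∎

**Proof of Theorem 2:** We use the following inequality [13, Corollary 1.3]. If $V_1,\dots,V_K$ are independent and nonnegative with means at most one, then for $d>0$,

$$\mathbb P\Big[\sum_kV_k<K+d\Big]\ge\min\Big\{\frac d{1+d},\ \Big(1-\frac1{K+d}\Big)^K\Big\}.\tag{16}$$

Choose $d$ with $K+d>K\kappa_K$. By (8), the right-hand side of (16) is a number $\epsilon'>\epsilon$.

Take $\delta<\epsilon'-\epsilon$ and a vector as in (15) with $\theta=\theta_K$. Its entries are independent, because the $X_k$ are. By (16), the event $\sum_k\Lambda_k<(K+d)L$ intersects the event in (15). Concavity and monotonicity then give

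$$\theta_K-\delta\le K\vartheta\big((K+d)L/K\big).$$

Let $\delta\to0$ and then $K+d\downarrow K\kappa_K$. Since $\vartheta$ is continuous on $(0,\infty)$, the upper bound follows.

Two choices satisfy (15) with $\delta=0$:

- Let $\Lambda_1=L/(1-\epsilon)$ with probability $1-\epsilon$ and $\Lambda_1=0$ otherwise, and let $\Lambda_k=L$ for $k>1$. This achieves $\vartheta(L/(1-\epsilon))+(K-1)\vartheta(L)$.
- Let $p=1-\epsilon^{1/K}$. Independently for each $k$, let $\Lambda_k=L/p$ with probability $p$ and $\Lambda_k=0$ otherwise. Some $\Lambda_k$ is positive with probability $1-\epsilon$, so this achieves $\vartheta(L/p)+(K-1)\vartheta(0)$.

When $\vartheta$ is affine on the range used, these values equal $K\vartheta(\kappa L)$, with $\kappa$ the first and the second term of (8), respectively.

Finally, these two terms are $1+F(1)/K$ and $1+F(K)/K$, where $F(r)=(1-\epsilon^{1/r})^{-1}-r$. With $a=\ln(1/\epsilon)$ and $v=a/(2r)$,

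$$F'(r)=\frac1a\Big(\frac v{\sinh v}\Big)^2-1.$$

This is negative if $\epsilon\le1/e$, and then $F(K)\le F(1)$. ∎

**Proof of Theorem 3:** Let a local vector $(\Lambda_k)$ be generated from $m$ samples. Given $S^m$, the variables $\vartheta(\Lambda_k)$ are independent and lie in $[0,\vartheta_\infty]$. For $K\ge\vartheta_\infty^2/\delta^3$, Chebyshev's inequality shows that their average is within $\delta$ of its conditional mean, except with probability $\delta$.

If $\Lambda_k=f(X_k^m)$, this conditional mean is $\mathsf N(\vartheta\circ f)$. For a general vector, Jensen's inequality bounds it from above by $\mathsf N(\vartheta\circ f)$ with

$$f(x^m)=\frac1K\sum_k\mathbb E[\Lambda_k|X_k^m=x^m],$$

and $\mathbb Ef\le L$ if all $\mathbb E\Lambda_k\le L$. For small $\delta$ and large $K$, Lemma 2 therefore yields

$$\Theta(\epsilon-\delta)-\delta\le\theta_K/K\le\Theta(\epsilon+2\delta)+2\delta.\tag{17}$$

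If $X_1$ is independent of $S$, then $\mathsf N(\vartheta\circ f)=\mathbb E\,\vartheta(f)\le\vartheta(L)$, with equality for $f\equiv L$. This proves the limit in that case, and Part 1.

Suppose now that $X_1$ and $S$ are dependent. By (17), the limit follows once the nondecreasing function $\Theta$ is shown to be continuous. Choose $s_0$ of positive probability with $P_{X_1|s_0}\ne P_{X_1}$. For $\eta>0$, the law of large numbers gives $b$ and $B\subseteq\mathcal X_1^b$ with

$$P_{X_1}^{\otimes b}(B)\le\eta,\qquad P_{X_1|s_0}^{\otimes b}(B)\ge1-\eta.$$

Let $(f,\tau)$, with $\tau\ge0$, be feasible for $\Theta(\epsilon')$. Evaluate $\mathbb 1_B$ on $b$ fresh samples and set $f'=f+\ell_\infty\mathbb 1_B$. Then $\mathsf N(\vartheta\circ f')\ge(1-\eta)\tau$ whenever $\mathsf N(\vartheta\circ f)\ge\tau$. The same holds whenever the fresh background symbols all equal $s_0$, an independent event of probability $q=P_S(s_0)^b>0$.

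Multiply $f'$ by $\rho=L/(L+\eta\ell_\infty)$ to restore the budget. Since $\vartheta(\rho\ell)\ge\rho\vartheta(\ell)$,

$$\Theta((1-q)\epsilon')\ge\rho(1-\eta)\,\Theta(\epsilon').$$

Choose $\epsilon'\in(\epsilon,1)$ with $(1-q)\epsilon'<\epsilon$. This gives $\Theta(\epsilon-)\ge\rho(1-\eta)\Theta(\epsilon+)$, and letting $\eta\to0$ proves continuity.

For Part 2, choose $x_0$ such that $P_{X_1|S}(x_0|S)$ is not constant. Let $p=P_{X_1}(x_0)^m$, and let $f$ equal $0$ at $(x_0,\dots,x_0)$ and $L/(1-p)$ elsewhere. Given $S^m$, the probability that $f=0$ is $p\,\Pi_m$, where

$$\Pi_m=\prod_{i=1}^m\frac{P_{X_1|S}(x_0|S_i)}{P_{X_1}(x_0)}.$$

The factors are i.i.d., nonconstant and of mean one. So $\mathbb E\sqrt{\Pi_m}\to0$, and $\Pi_m\to0$ in probability.

Since $\vartheta(L)<\vartheta_\infty$, concavity gives a $c_0>0$ with $\vartheta(L/(1-p))\ge\vartheta(L)+c_0p$ for all small $p$. Thus

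$$\mathsf N(\vartheta\circ f)\ge\vartheta(L)+p\,(c_0-\vartheta_\infty\Pi_m).$$

For a large fixed $m$, this is at least $\vartheta(L)+pc_0/2$ with probability at least $1-\epsilon$.

For Part 3, Jensen's inequality gives $\mathsf N(\vartheta\circ f)\le\vartheta(\mathsf Nf)$. If $\mathbb Ef\le L$, the minimum of $\mathsf Nf$ over any event of probability at least $1-\epsilon$ is at most $\lambda(\epsilon)L$. This proves the bound. Conversely, let $(f,u)$ be feasible for $\lambda(\epsilon)$. For small $L$ we have $\vartheta(Lf)=cLf$, and so $\Theta(\epsilon)\ge cLu=u\,\vartheta(L)$. ∎

## VI. Conclusion

For two classes of sources, we have determined how much secrecy uncoordinated sensors can obtain from a permitted false-alarm probability. The coin of the single-sensor problem is replaced by locally drawn modes. The best choice of modes depends on the source and on $\epsilon$: the sensors may share the false alarms equally, leave them to one sensor, or all speak rarely.

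The coding scheme applies to every source of the form (1)–(2), but our converse covers only Classes I and II. The remaining case, with a nontrivial background and coupled components, is open.

## Appendix A: Proof of Lemma 1

Fix $\eta>0$. For any function $h$,

$$\mathbb E\big|G-\mathbb E[G|W]\big|\le2\,\mathbb E|G-h(W)|,$$

and likewise for $(G_k,W_k)$. It therefore suffices to approximate $G$, or each $G_k$, within $3\eta$ in mean by some function of the modes, and to take $\eta=\delta^2/(6K)$.

**Class I.** Let $\pi_{k,i}$ be the conditional pmf of $X_{k,i}$ given the realized $(M_k,X_k^{i-1})$. It is a function of $(X_k^n,M_k)$. Write $\pi_i=(\pi_{1,i},\dots,\pi_{K,i})$.

By the independence of the sensors, the law of $\mathbf X_i$ given $(\mathbf M,\mathbf X^{i-1},Y^{i-1})$ is $\prod_k\pi_{k,i}$. The law of $Y_i$ given the same variables is therefore $r_{\pi_i}$, where

$$r_\pi=\sum_{\mathbf x}P_{Y|\mathbf X}(\cdot|\mathbf x)\prod_k\pi_k(x_k).$$

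The function $\phi(\pi)=D(r_\pi\|P_Y)$ is continuous on a compact product of simplices. The variables

$$\log\frac{r_{\pi_i}(Y_i)}{P_Y(Y_i)}-\phi(\pi_i)$$

are martingale differences. Their second moments are uniformly bounded, because $\sum_yr(y)\log^2r(y)$ is bounded over all pmfs $r$ on $\mathcal Y$. Hence

$$\mathbb E\Big|G-\frac1n\sum_i\phi(\pi_i)\Big|=O(n^{-1/2}).\tag{18}$$

Fix an integer $b\ge\max\{1,\|\phi\|_\infty^2/\eta^2\}$, and draw positions $J_1,\dots,J_b$ independently and uniformly. By the variance of a sample mean,

$$\mathbb E\Big|\frac1n\sum_i\phi(\pi_i)-\frac1b\sum_{l=1}^b\phi(\pi_{J_l})\Big|\le\eta.\tag{19}$$

So (19) also holds for some deterministic positions, which we now fix.

Quantize each simplex to finitely many points, finely enough that quantizing all arguments changes $\phi$ by at most $\eta$. Let $W_k$ list the quantized pmfs $\pi_{k,J_1},\dots,\pi_{k,J_b}$. Its alphabet does not depend on $n$. By (18) and (19), a function of $W$ approximates $G$ within $3\eta$ for large $n$.

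**Class II.** Fix $k$. Let $V_i$ be either $(Y_{k,i},S_i)$ or $S_i$, and let $M'$ be either $M_k$ or a constant. Then $nG_k$ is a signed sum of the four resulting variables $\log P(V^n|M')$.

Given $(X_k^n,M_k)$, the $V_i$ are independent. The Efron–Stein inequality [19, Theorem 3.1] states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$, whenever each $F_i$ does not depend on the $i$-th variable. Apply it conditionally, with $F=\log P(V^n|M')$ and $F_i=\log P(V^{n\setminus i}|M')$, and average:

$$\begin{aligned}\mathbb E\operatorname{Var}\big(F\,|\,X_k^n,M_k\big)&\le\sum_i\mathbb E\log^2P(V_i|V^{n\setminus i},M')\\ &\le n\max_r\sum_vr(v)\log^2r(v).\end{aligned}$$

The maximum is over pmfs on a fixed alphabet. So $\tau_k=\mathbb E[G_k|X_k^n,M_k]$ satisfies

$$\mathbb E|G_k-\tau_k|=O(n^{-1/2}).$$

The variable $G_k$, and hence $\tau_k$, is at most the largest value of $-\log P_{Y_k|S}$ on its support. Moreover, $\mathbb E\,2^{-nG_k}\le1$ gives $\mathbb P[nG_k\le-a]\le2^{-a}$. The negative parts thus satisfy $\mathbb E\tau_k^-\le\mathbb EG_k^-=O(1/n)$.

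Therefore $W_k=\lfloor\tau_k^+/\eta\rfloor$ takes a bounded number of values, and $\mathbb E|G_k-\eta W_k|\le\eta+o(1)$. ∎

## Appendix B: Alphabet Sizes in Class I

Since the $X_k$ are independent, (3) describes exactly the product pmfs. We reduce the alphabets by three applications of Carathéodory's theorem.

First, the left-hand side of (5) and the $2(2^K-1)$ right-hand sides of (6) are linear in each $P_{W_k}$. Treating one sensor at a time, we preserve them with $|\mathcal W_k|\le2^{K+1}$.

Next, list the numbers $H(X_k|U_k,T,w_k)$, $H(Y|\mathbf U,T,w)$ and $H_j(X_A|U_A,Z,T,w)$ for all $k,w,j,A$. Together with $P_W$ they determine (4)–(6), and their count $N'$ is bounded in terms of $K$. They are linear in $P_T$, so $|\mathcal T|\le N'+1$ suffices.

Last, treat each $(k,t,w_k)$ in turn, keeping the backward channel $P_{X_k|U_k,t,w_k}$ fixed. The marginal of $X_k$ and the listed numbers that involve $U_k$ are affine in $P_{U_k|t,w_k}$. The other listed numbers are unchanged if this marginal is preserved. So $|\mathcal U_k|\le|\mathcal X_k|+N'$ suffices.

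The strategies now form a compact set. Given a convergent sequence of tuples satisfying (4)–(6), pass to a subsequence along which the strategies converge and the set of modes counted in (5) is constant. By continuity, the limiting strategy satisfies (4)–(6) for the limiting tuple. ∎
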